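\documentclass[oneside,english]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal Stability of the Regularized Newton Method with Two Potentials, beyond Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regularized continuous Newton method with two potentials is known to be well posed when its
Levenberg--Marquardt coefficient $\lambda$ has bounded variation. For every measurable $\lambda$
lying between two positive constants, we prove a stability estimate with an explicit modulus
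$\Omega_\lambda$, in which the perturbed coefficient needs no regularity. For each $\lambda$ this
modulus is optimal up to a constant factor, already in the plane. It follows that the Cauchy problem
is well posed for all potentials if and only if $\Omega_\lambda(0)=0$. This condition holds for a
generic coefficient, and a modulus of continuity guarantees it exactly when it satisfies Osgood's
condition. Bounded variation is equivalent to Lipschitz stability. We also determine the optimal
exponential growth rate of the estimate in time.
\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

Let $H$ be a real Hilbert space. We fix $T>0$ and $0<c_0<c_1$, and consider

\smallskip
$\bullet$ a maximal monotone operator $A:H\rightrightarrows H$;

$\bullet$ an $L$-Lipschitz continuous map $B:H\to H$;

$\bullet$ a \emph{coefficient} $\lambda$, by which we mean an integrable function
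$[0,T]\to[c_0,+\infty[$.
\smallskip

\noindent
We speak of the \emph{cocoercive case} when $\|Bx-By\|^2\le L\inner{Bx-By}{x-y}$ for all $x,y$.
The main example comes from the problem
\[
(\mathcal P)\qquad \min\{\varphi(x)+\psi(x):\ x\in H\},
\]
where $\varphi$ is convex, proper and lower semicontinuous, and $\psi$ is convex with an
$L$-Lipschitz gradient. One takes $A=\partial\varphi$ and $B=\nabla\psi$, and this is a cocoercive
case by the Baillon--Haddad theorem \cite{BC}. Given $v_0\in Ax_0$, the regularized Newton dynamic is
\begin{equation}\label{sys}
v(t)\in Ax(t),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)+Bx(t)=0,\qquad x(0)=x_0,\quad v(0)=v_0 .
\end{equation}
A \emph{solution} is an absolutely continuous pair $(x,v):[0,T]\to H\times H$ with these initial
values, which satisfies the inclusion everywhere and the equation almost everywhere.

This dynamic was introduced for $B=0$ by Attouch and Svaiter \cite{AS}, and for sums by Abbas,
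Attouch and Svaiter \cite{AAS}, with $\lambda$ absolutely continuous. Its stability was studied by
Attouch, Redont and Svaiter \cite{ARS} for $B=0$, and by Abbas \cite{Ab} for two potentials.
For solutions $(x_1,v_1)$ and $(x_2,v_2)$ with coefficients $\eta_1$ and $\eta_2$, put
\[
\theta(t)=\sqrt{c_0^2\|x_1(t)-x_2(t)\|^2+\|v_1(t)-v_2(t)\|^2},\qquad
d_0=c_1\|x_1(0)-x_2(0)\|+\|v_1(0)-v_2(0)\| .
\]
When both coefficients are absolutely continuous, \cite[Theorem 3.1]{Ab} bounds $\theta$ linearly
in terms of the initial error and of $\|\eta_1-\eta_2\|_{L^1}$, with the factor
\begin{equation}\label{old}
\exp\Big(\frac{\|\dot\eta_1+\dot\eta_2\|_{L^1}}{2c_0}+T\Big(1+\frac L{c_0}\Big)\Big).
\end{equation}
Existence and uniqueness for coefficients of bounded variation are then obtained in
\cite[Theorem 4.3]{Ab}. Related work treats cocoercive operators \cite{AA}, penalty terms
\cite{BotC} and autonomous nonconvex systems \cite{GPV}. A further stability analysis of
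regularized Newton methods appeared in \cite{JAM}, whose full text we have not been able to consult.
As far as we know, bounded variation has remained the weakest hypothesis under which \eqref{sys} is
known to be well posed for general $\varphi$.

We determine exactly what is required of $\lambda$. Let $\Lambda$ be the set of measurable functions
$[0,T]\to[c_0,c_1]$, and $\Gamma$ the subset of absolutely continuous ones. Write $r_+=\max\{r,0\}$.
For $\lambda\in\Lambda$ and $\eps\ge0$ define
\begin{equation}\label{Omega}
\Omega_\lambda(\eps)=\inf_{\gamma\in\Gamma}\Big\{\eps E_\gamma(0)+\int_0^T|\lambda-\gamma|\,E_\gamma\,dt\Big\},
\qquad E_\gamma(t)=\exp\int_t^T\frac{\dot\gamma(s)_+}{\gamma(s)}\,ds .
\end{equation}
Set $\kappa=L/c_0$ in general. In the cocoercive case set instead
\begin{equation}\label{kappa}
\kappa=0\quad\text{if }L\le4c_0,\qquad
\kappa=\frac{(L-4c_0)^2}{8c_0(L-2c_0)}\quad\text{if }L>4c_0 .
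\end{equation}
Our main estimate (Theorem \ref{main}) holds for every $\lambda\in\Lambda$ and arbitrary
coefficients $\eta_1,\eta_2$:
\[
\theta(t)\le R\,e^{\kappa t}\,\Omega_\lambda\Big(\frac{d_0}R+\max_{i}\|\eta_i-\lambda\|_{L^1}\Big).
\]
Here $R$ depends only on $c_0$ and the initial residuals. The modulus $\Omega_\lambda$ is optimal
for each individual $\lambda$ (Theorem \ref{sharp}), and the rate \eqref{kappa} is optimal
(Proposition \ref{rate}). Consequently \eqref{sys} is well posed for all potentials if and only if
$\Omega_\lambda(0)=0$ (Theorem \ref{wp}).

The proofs use several known ideas. The quantity $\gamma(x_1-x_2)+v_1-v_2$, with
$\gamma=(\eta_1+\eta_2)/2$, comes from \cite{ARS,Ab}. We leave $\gamma$ free and optimize over it.
Replacing a rough coefficient by a smooth one inside an energy goes back to Colombini, De Giorgi and
Spagnolo \cite{CDS}, for wave equations. To show that nothing is lost in this way, we combine
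duality with Rockafellar's construction of a convex function with prescribed subgradients \cite{Ro}.
A similar combination underlies the worst-case analysis of first-order methods in \cite{THG}.
Finally, for constant $\lambda$ the bound $1/\lambda<4/L$ is a known step size condition for
forward-backward operators; see \cite{AA} and \cite[Corollary 4.4]{BDP}.

Section 2 contains the a priori estimates and Section 3 the stability theorem. Optimality is proved
in Section 4. In Section 5 we characterize the coefficients for which the problem is well posed, and
test the criterion on several classes.

\section{A priori estimates}

The following inequalities will be applied both to velocities and to differences of solutions.

\begin{lemma}\label{alg}
Let $\gamma\ge c_0$ and $\xi,\zeta,g\in H$ satisfy $\inner\xi\zeta\ge0$ and $\|g\|\le L\|\xi\|$.
In the cocoercive case assume also that $\|g\|^2\le L\inner g\xi$. Then $p=\gamma\xi+\zeta$ satisfies
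\begin{gather}
c_0^2\|\xi\|^2+\|\zeta\|^2\le\|p\|^2,\qquad \|\gamma\xi\|^2\le\inner p{\gamma\xi}\le\|p\|^2,\label{alg1}\\
-\inner p{\zeta+g}\le\kappa\|p\|^2.\label{alg2}
\end{gather}
\end{lemma}

\begin{proof}
Expanding the products gives \eqref{alg1} and $\inner p\zeta\ge0$. Since $\|g\|\le L\|p\|/c_0$, we
get \eqref{alg2} with $\kappa=L/c_0$.

In the cocoercive case we may assume by homogeneity that $\|p\|=1$. By \eqref{alg1} there is
$s\in[0,1]$ with $\inner p{\gamma\xi}=s^2$ and $\|\gamma\xi\|\le s$. Thus $\inner p\zeta=1-s^2$.
The hypothesis on $g$ reads $\|g-\frac L2\xi\|\le\frac L2\|\xi\|$, so
\[
-\inner pg\le\frac L2\big(\|\xi\|-\inner p\xi\big)\le ks(1-s),\qquad k=\frac L{2c_0}.
\]
Therefore
\begin{equation}\label{quad}
-\inner p{\zeta+g}\le ks(1-s)-(1-s^2)=(1-s)\big((k-1)s-1\big).
\end{equation}
If $k\le2$, the maximum of the right side over $[0,1]$ is $0$. If $k>2$, it is
$(k-2)^2/(4(k-1))$, attained at $s=k/(2k-2)<1$. In both cases it equals \eqref{kappa}.
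\end{proof}

\begin{proposition}\label{speed}
For any coefficient, every solution of \eqref{sys} satisfies, for almost all $t$,
\[
\sqrt{c_0^2\|\dot x(t)\|^2+\|\dot v(t)\|^2}\le\|v(t)+Bx(t)\|\le e^{\kappa t}\|v_0+Bx_0\| .
\]
\end{proposition}

\begin{proof}
The function $Bx(\cdot)$ is absolutely continuous; let $g$ be its derivative. Taking limits of
difference quotients shows that $(\dot x,\dot v,g)$ satisfies the hypotheses of Lemma \ref{alg}
almost everywhere. With $\gamma=\lambda(t)$, the vector $p$ of that lemma is $-(v+Bx)$. So
\eqref{alg1} gives the first inequality, and \eqref{alg2} gives
\[
\frac12\frac d{dt}\|v+Bx\|^2=-\inner p{\dot v+g}\le\kappa\|v+Bx\|^2 .
\]
The second inequality follows from Gronwall's lemma.
\end{proof}

\begin{proposition}\label{exist}
Fix $v_0\in Ax_0$ and $\lambda\in\Lambda$.
\begin{enumerate}
\item[a)] If $\lambda$ is a step function, then \eqref{sys} has a solution.
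\item[b)] Let $\lambda_n\in\Lambda$ tend to $\lambda$ in $L^1$. If corresponding solutions
$(x_n,v_n)$ converge uniformly, then their limit solves \eqref{sys}.
\item[c)] If $\dim H<\infty$, then \eqref{sys} has a solution.
\end{enumerate}
\end{proposition}

\begin{proof}
a) We use the change of variables of \cite{AS,AAS}. On an interval where $\lambda$ equals a constant
$c$, the map $J=(cI+A)^{-1}$ is everywhere defined and Lipschitz continuous by Minty's theorem.
Solve $\dot z=-(z-cJz)-BJz$, starting from the current value of $cx+v$, and put $x=Jz$, $v=z-cx$.
Repeat this on the successive intervals.

b) Let $(x,v)$ be the limit. By Proposition \ref{speed} the pairs $(x_n,v_n)$ have a common
Lipschitz constant. Hence $(x,v)$ is Lipschitz continuous and
$(\dot x_n,\dot v_n)\to(\dot x,\dot v)$ weakly in $L^2$. Moreover
$(\lambda_n-\lambda)\dot x_n\to0$ strongly in $L^2$. So the equation passes to the limit. The
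inclusion does too, because the graph of $A$ is closed.

c) Approximate $\lambda$ in $L^1$ by step functions of $\Lambda$. Then apply a), Proposition
\ref{speed}, the Arzel\`a--Ascoli theorem and b).
\end{proof}

\section{Stability results}

In this section $(x_i,v_i)$, $i=1,2$, are any solutions with coefficients $\eta_i$. We put
\[
R_i=\frac1{c_0}\|v_i(0)+Bx_i(0)\|,
\]
and $R$ denotes any positive number with $R\ge R_1+R_2$.

\begin{theorem}\label{main}
For every absolutely continuous $\gamma:[0,T]\to[c_0,+\infty[$ and every $t\in[0,T]$,
\begin{equation}\label{master}
\theta(t)\le e^{\kappa t}\Big[E_\gamma(0)\big(\gamma(0)\|x_1(0)-x_2(0)\|+\|v_1(0)-v_2(0)\|\big)
+\sum_{i=1}^2R_i\int_0^T|\eta_i-\gamma|\,E_\gamma\,ds\Big].
\end{equation}
Consequently, for every $\lambda\in\Lambda$,
\begin{equation}\label{mainest}
\theta(t)\le R\,e^{\kappa t}\,\Omega_\lambda\Big(\frac{d_0}R+\max_{i=1,2}\|\eta_i-\lambda\|_{L^1(0,T)}\Big).
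\end{equation}
\end{theorem}

\begin{proof}
Put $\xi=x_1-x_2$, $\zeta=v_1-v_2$, $g=Bx_1-Bx_2$ and $p=\gamma\xi+\zeta$. Lemma \ref{alg} applies
at each time, and gives $\theta\le\|p\|$. Subtracting the two equations, we find
\[
\dot p=\dot\gamma\xi-(\zeta+g)+(\gamma-\eta_1)\dot x_1-(\gamma-\eta_2)\dot x_2 .
\]
By \eqref{alg1}, $\inner p{\dot\gamma\xi}\le(\dot\gamma_+/\gamma)\|p\|^2$. The function $\|p\|$ is
absolutely continuous, and its derivative vanishes almost everywhere on $\{p=0\}$. Using
\eqref{alg2} and Proposition \ref{speed}, we therefore have almost everywhere
\[
\frac d{dt}\|p\|\le\Big(\frac{\dot\gamma_+}\gamma+\kappa\Big)\|p\|+e^{\kappa t}\sum_iR_i|\eta_i-\gamma| .
\]
Equivalently,
\[
\frac d{dt}\big(e^{-\kappa t}E_\gamma\|p\|\big)\le\sum_iR_i|\eta_i-\gamma|\,E_\gamma .
\]
Integrating and using $E_\gamma\ge1$ gives \eqref{master}.

Now let $\gamma\in\Gamma$ and $\delta=\max_i\|\eta_i-\lambda\|_{L^1}$. Since $E_\gamma$ is
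nonincreasing,
\begin{equation}\label{triangle}
\int_0^T|\eta_i-\gamma|\,E_\gamma\le E_\gamma(0)\|\eta_i-\lambda\|_{L^1}+\int_0^T|\lambda-\gamma|\,E_\gamma .
\end{equation}
As $\gamma(0)\le c_1$, the bracket in \eqref{master} is at most
$R\big[(d_0/R+\delta)E_\gamma(0)+\int_0^T|\lambda-\gamma|E_\gamma\big]$.
Taking the infimum over $\gamma$ gives \eqref{mainest}.
\end{proof}

The function $\Omega_\lambda$ is an infimum of nonnegative increasing affine functions. It is
therefore nonnegative, nondecreasing, concave and upper semicontinuous. In particular
\begin{equation}\label{props}
\lim_{\eps\to0}\Omega_\lambda(\eps)=\Omega_\lambda(0),\qquad
\Omega_\lambda(C\eps)\le C\,\Omega_\lambda(\eps)\quad\text{for }C\ge1 .
\end{equation}
Inequality \eqref{triangle} also shows that
\begin{equation}\label{shift}
\Omega_\eta(\eps)\le\Omega_\lambda\big(\eps+\|\eta-\lambda\|_{L^1}\big)\qquad\text{for }\lambda,\eta\in\Lambda .
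\end{equation}

\begin{remark}
Suppose that $\eta_1,\eta_2$ are absolutely continuous and take $\gamma=(\eta_1+\eta_2)/2$ in
\eqref{master}. Then $|\eta_i-\gamma|=|\eta_1-\eta_2|/2$ and
$E_\gamma\le\exp(\|\dot\eta_1+\dot\eta_2\|_{L^1}/(2c_0))$. This yields \cite[Theorem 3.1]{Ab}, with
$\kappa$ in place of $1+L/c_0$ in \eqref{old}, and with $R_1+R_2$ in place of the larger,
$T$-dependent constant $C$ of that theorem.
\end{remark}

For Lipschitz stability it is enough that one of the two coefficients has bounded variation, and
only its upward variation matters.

\begin{corollary}\label{bv}
Let $\lambda\in\Lambda$ have bounded variation, and let
\[
V=\sup\sum_j\big(\log\lambda(t_j)-\log\lambda(t_{j-1})\big)_+ ,
\]
the supremum being over all subdivisions of $[0,T]$. Then $\Omega_\lambda(\eps)\le e^V\eps$.
If $\eta_1=\lambda$ and $\eta_2$ is any coefficient, then
\[
\theta(t)\le e^{V+\kappa t}\big(d_0+R\|\eta_2-\lambda\|_{L^1}\big).
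\]
In the cocoercive case with $L\le4c_0$, this gives a uniform bound for solutions on $[0,+\infty[$,
provided $V$ and $\|\eta_2-\lambda\|_{L^1}$, computed on $[0,+\infty[$, are finite.
\end{corollary}

\begin{proof}
Extend $\log\lambda$ to $\R$ by its values at $0$ and $T$, convolve it with nonnegative mollifiers,
and exponentiate. Convolution does not increase the upward variation. We obtain
$\gamma_n\in\Gamma$ with $E_{\gamma_n}\le e^V$ and $\gamma_n\to\lambda$ in $L^1$, whence
$\Omega_\lambda(\eps)\le e^V\eps$. The other statements follow from \eqref{mainest}, applied for the
last one on every interval $[0,T]$ with $\kappa=0$.
\end{proof}

\begin{remark}
In \cite{Ab}, $\nabla\psi$ is Lipschitz continuous only on bounded sets, and $\varphi+\psi$ is
bounded from below. That setting reduces to ours. The proof of \cite[Proposition 2.1]{Ab} uses only
$\lambda\ge c_0$, and gives
\[
\|x(t)-x_0\|^2\le\frac T{c_0}\big((\varphi+\psi)(x_0)-\inf(\varphi+\psi)\big).
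\]
Let $\Pi$ be the projection onto a strictly larger closed ball. Then $B=\nabla\psi\circ\Pi$ is
globally Lipschitz continuous. The same bound, applied up to the first exit time from the larger
ball, shows that the two systems have the same solutions. So Theorem \ref{main}, with
$\kappa=L/c_0$, and Theorem \ref{wp} below hold in that setting too.
\end{remark}

\section{Optimality of the stability estimate}

We first identify $\Omega_\lambda$ with the value of a control problem in a quadrant. For
$\lambda\in\Lambda$ and $\eps\ge0$, let $\mathcal S_\lambda(\eps)$ be the set of Lipschitz paths
$(\xi,\zeta):[0,T]\to[0,+\infty[^2$ such that
\[
\lambda\dot\xi+\dot\zeta=0\ \text{ and }\ |\dot\xi|\le1\ \text{ a.e.},\qquad(\xi(0),\zeta(0))=(0,\eps).
\]

\begin{lemma}\label{dual}
$\Omega_\lambda(\eps)=\max\{c_0\xi(T)+\zeta(T):\ (\xi,\zeta)\in\mathcal S_\lambda(\eps)\}$.
\end{lemma}

\begin{proof}
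a) Let $(\xi,\zeta)\in\mathcal S_\lambda(\eps)$ and $\gamma\in\Gamma$. Put $b=E_\gamma$ and
$a=\gamma b$. Then $\dot b\le0$ and $\dot a=b(\dot\gamma-\dot\gamma_+)\le0$. Hence
\[
\frac d{dt}(a\xi+b\zeta)\le(a-\lambda b)\dot\xi\le|\lambda-\gamma|E_\gamma .
\]
Integrate, use $a(T)\ge c_0$ and $b(T)=1$, and take the infimum over $\gamma$. This gives
$c_0\xi(T)+\zeta(T)\le\Omega_\lambda(\eps)$.

b) Let $D$ be the convex set of pairs $(a,b)$ of nonincreasing Lipschitz functions on $[0,T]$ with
$a(T)=c_0$ and $b(T)=1$. We claim that
\begin{equation}\label{ab}
\Omega_\lambda(\eps)\le\eps b(0)+\int_0^T|a-\lambda b|\,dt\qquad\text{for all }(a,b)\in D .
\end{equation}
The functions $\tilde a=\min\{a,c_1b\}$ and $\tilde b=\min\{b,a/c_0\}$ are positive, Lipschitz
continuous and nonincreasing, and $\tilde b(T)=1$. Their quotient $\gamma=\tilde a/\tilde b$ is the
projection of $a/b$ onto $[c_0,c_1]$. Thus $\gamma\in\Gamma$ and
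$|\lambda-\gamma|\le|\lambda-a/b|$. From $\log\gamma=\log\tilde a-\log\tilde b$ we get
$\dot\gamma_+/\gamma\le-\frac d{dt}\log\tilde b$, so $E_\gamma\le\tilde b\le b$. Inserting $\gamma$
in \eqref{Omega} proves \eqref{ab}.

c) Let $U=\{u\in L^2(0,T):|u|\le1\text{ a.e.}\}$, with the weak topology, and give $D$ the uniform
topology. Define
\[
\mathcal L(u;a,b)=\eps b(0)+\int_0^T(a-\lambda b)u\,dt .
\]
Both sets are convex, $U$ is compact, and $\mathcal L$ is affine and continuous in $u$ and in
$(a,b)$ separately. Under these conditions Sion's minimax theorem \cite{Si} states that
$\max_U\inf_D\mathcal L=\inf_D\max_U\mathcal L$. By \eqref{ab} the right side is at least
$\Omega_\lambda(\eps)$. So there is $u\in U$ with $\mathcal L(u;a,b)\ge\Omega_\lambda(\eps)$ for all
$(a,b)\in D$.

Put $\xi(t)=\int_0^tu$ and $\zeta(t)=\eps-\int_0^t\lambda u$. Integration by parts gives
\[
\mathcal L(u;a,b)=c_0\xi(T)+\zeta(T)-\int_0^T(\dot a\xi+\dot b\zeta)\,dt .
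\]
If $\xi$ or $\zeta$ were negative on some interval, we could make this expression tend to $-\infty$
by letting $a$ or $b$ decrease steeply on that interval only. Hence
$(\xi,\zeta)\in\mathcal S_\lambda(\eps)$. Taking $a$ and $b$ constant gives
$c_0\xi(T)+\zeta(T)\ge\Omega_\lambda(\eps)$.
\end{proof}

Next we show that each such path is produced, up to a positive factor, by two solutions of
\eqref{sys}. By a \emph{planar system} we mean \eqref{sys} with $H=\R^2$, $B=0$ and
$A=\partial\varphi$, where $\varphi:\R^2\to\R$ is convex, Lipschitz continuous and bounded from
below.

\begin{lemma}\label{real}
There is $c_*>0$, depending only on $c_1$ and $T$, with the following property. For
$\lambda\in\Lambda$, $0\le\eps\le1$ and $(\xi,\zeta)\in\mathcal S_\lambda(\eps)$, some planar system
with coefficient $\lambda$ has two solutions such that
\[
R_1+R_2\le\frac3{c_0},\qquad d_0\le\eps,\qquad\theta(T)\ge c_*\big(c_0\xi(T)+\zeta(T)\big).
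\]
\end{lemma}

\begin{proof}
a) \emph{The curves.} Set
\[
\ell=\frac{e^{-T}}{1+c_1},\qquad\rho=\frac\ell{2(1+c_1)(1+T)},\qquad
\sigma(t)=\exp\Big(-\int_0^t\frac{ds}{1+\lambda(s)}\Big).
\]
Then $\lambda\dot\sigma+\dot\sigma+\sigma=0$ and $\dot\sigma\le-\ell$. Let
$q=\zeta/(\lambda\xi+\zeta)\in[0,1]$, with $q=0$ where $\xi=\zeta=0$, and put
\[
m(t)=\exp\Big(-\int_0^tq\Big)\in[e^{-T},1],\qquad y=\rho m\xi,\qquad w=\rho m\zeta .
\]
The functions $y,w$ are nonnegative and Lipschitz continuous, and
\[
\lambda\dot y+\dot w+w=\rho m\big(\zeta-q(\lambda\xi+\zeta)\big)=0 .
\]
Since $\xi\le T$, $|\dot\zeta|\le c_1$ and $\zeta\le1+c_1T$, we have $|\dot y|\le\rho(1+T)\le\ell$
and $|\dot w|\le\rho(c_1+1+c_1T)\le\ell$. Both pairs
\[
x_\pm(t)=(\sigma(t),\pm y(t)),\qquad v_\pm(t)=(\sigma(t),\pm w(t))
\]
satisfy $\lambda\dot x+\dot v+v=0$.

b) \emph{The potential.} Let $f(t)=\frac12\sigma(t)^2+\int_0^tw\dot y$. For $s,t\in[0,T]$ and signs
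$i,j\in\{-1,+1\}$,
\begin{multline*}
f(t)-f(s)-\inner{v_j(s)}{x_i(t)-x_j(s)}\\
=\frac12\big(\sigma(t)-\sigma(s)\big)^2+\int_s^t\big(w(\tau)-w(s)\big)\dot y(\tau)\,d\tau+(1-ij)\,w(s)y(t).
\end{multline*}
The first term on the right is at least $\ell^2(t-s)^2/2$. The second has absolute value at most
$\ell^2(t-s)^2/2$, and the third is nonnegative. So the left side is nonnegative. Define
\[
\varphi(x)=\max\Big\{\min_{[0,T]}f,\ \max_{s,j}\big[f(s)+\inner{v_j(s)}{x-x_j(s)}\big]\Big\}.
\]
This function is convex, Lipschitz continuous and bounded from below. By the inequality just proved,
$\varphi(x_i(t))=f(t)$, and at this point the maximum is attained by the affine function of index
$(t,i)$. Hence $v_i(t)\in\partial\varphi(x_i(t))$, and both pairs are solutions.

c) We have $\|v_\pm(0)\|\le\sqrt2$ and $d_0=2\rho\eps\le\eps$. Finally,
\[
\theta(T)=2\sqrt{c_0^2y(T)^2+w(T)^2}\ge c_0y(T)+w(T)\ge\rho e^{-T}\big(c_0\xi(T)+\zeta(T)\big).\qedhere
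\]
\end{proof}

\begin{theorem}\label{sharp}
There is $c>0$, depending only on $c_0,c_1,T$, such that the following holds for every
$\lambda\in\Lambda$ and every $0\le\eps\le\min\{1,T\}$. In each of the two situations
\begin{enumerate}
\item[a)] $\eta_1=\eta_2=\lambda$ and $d_0\le\eps$,
\item[b)] $\eta_1=\lambda$, $\eta_2\in\Lambda$, $\|\eta_2-\lambda\|_{L^1}\le c_1\eps$ and $d_0=0$,
\end{enumerate}
one can find a planar system, coefficients and solutions with $R_1+R_2\le3/c_0$ and
\[
\theta(T)\ge c\,\Omega_\lambda(\eps).
\]
\end{theorem}

In both situations, \eqref{mainest} with $R=3/c_0$ and \eqref{props} give
$\theta(T)\le C\,\Omega_\lambda(\eps)$, where $C$ depends only on $c_0$ and $c_1$. Thus the upper and
lower bounds match, uniformly in $\lambda$ and $\eps$.

\begin{proof}
Let $(\xi,\zeta)$ be a maximizer in Lemma \ref{dual}. Lemma \ref{real} gives a), and also b) when
$\eps=0$.

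To prove b) for $\eps>0$, we modify $\lambda$ on $[0,\eps]$ so that the point
$(\xi(\eps),\zeta(\eps))$ can be reached from the origin. Put $k=c_0/c_1$ and
$N=c_0\xi(\eps)+\zeta(\eps)$. Since $c_0\dot\xi+\dot\zeta=(c_0-\lambda)\dot\xi\le c_1$, we have
$N\le(1+c_1)\eps$. Consider the polygonal line issuing from the origin which consists of the segments
\[
(0,k^nN)\longrightarrow(k^nN/c_0,0)\longrightarrow(0,k^{n-1}N),\qquad n=\dots,3,2,1,
\]
followed by the segment from $(0,N)$ to $(\xi(\eps),\zeta(\eps))$. It lies in the quadrant, and its
nondegenerate segments have slope $-c_0$ or $-c_1$. The total variation of its first coordinate is
at most
\[
\frac N{c_0}\Big(1+2\sum_{n\ge1}k^n\Big)\le S\eps,\qquad S=\frac{(1+c_1)(1+k)}{c_0(1-k)}\ge1 .
\]
Traverse this line during $[0,\eps]$, the first coordinate having constant speed at most $S$. Let
$\eta(t)\in\{c_0,c_1\}$ be minus the slope at time $t$. If $N=0$, stay at the origin and take
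$\eta=\lambda$. After time $\eps$, follow $(\xi,\zeta)$ and let $\eta=\lambda$.

Then $\eta\in\Lambda$ and $\|\eta-\lambda\|_{L^1}\le c_1\eps$. The path just built, divided by $S$,
belongs to $\mathcal S_\eta(0)$. By Lemma \ref{real}, some planar system with coefficient $\eta$ has
two solutions with the same initial data and with $\theta(T)\ge c_*\Omega_\lambda(\eps)/S$. By
Proposition \ref{exist}\,c), the same potential and data admit a solution with coefficient
$\lambda$. By the triangle inequality, its distance at time $T$ from one of the two former solutions
is at least $c_*\Omega_\lambda(\eps)/(2S)$.
\end{proof}

The exponential rate cannot be lowered either. In particular, when $L>4c_0$ there is no Lipschitz
estimate which is uniform in the horizon and in the potentials.

\begin{proposition}\label{rate}
Let $L>4c_0$, let $\kappa$ be given by \eqref{kappa}, and let $\kappa'<\kappa$. For every $T$ there
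are smooth strongly convex functions $\varphi,\psi$ on $\R^3$, with $\nabla\psi$ $L$-Lipschitz
continuous, and two solutions with $\eta_1=\eta_2\equiv c_0$, such that $R_1+R_2\le(3+L)/c_0$,
$d_0>0$ is arbitrarily small, and
\[
\theta(T)\ge\frac{c_0}{2c_1}\,e^{\kappa'T}d_0 .
\]
\end{proposition}

\begin{proof}
a) Let $s\in\,]0,1[$ maximize the right side of \eqref{quad}. In $\R^2$, with canonical basis
$(e_1,e_2)$, choose a unit vector $u$ with $\inner u{e_1}=s$. Let $P$ be the orthogonal projection
onto $\R u$, and let $K$ be $L$ times the orthogonal projection onto $\R(u-e_1)$. Then $Pe_1=su$ and
$Ku=\frac L2(u-e_1)$. Hence $G=I-P+KP/c_0$ satisfies
\[
-\inner{Ge_1}{e_1}=-(1-s^2)+\frac L{2c_0}s(1-s)=\kappa .
\]
Perturb the symmetric matrices $P,K$ slightly, so that $0<P<I$, $0<K<LI$ and
$\alpha:=-\inner{Ge_1}{e_1}>\kappa'$. With $M=c_0(P^{-1}-I)>0$ we have $G=(M+K)(c_0I+M)^{-1}$.
Write $-Ge_1=\alpha e_1+\beta e_2$, and let $Q(t)$ be the rotation of angle $\beta t$. Then
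\begin{equation}\label{lin}
p(t)=e^{\alpha t}Q(t)e_1\qquad\text{solves}\qquad\dot p=-Q(t)GQ(t)^{\top}p .
\end{equation}

b) Let $\sigma(t)=\exp\big(-\frac{1+L/2}{1+c_0}t\big)$. Choose a smooth rotation-valued function $O$
on $\R$, with bounded derivatives, such that $O(\sigma(t))=Q(t)$ on $[0,T]$. Let $\chi:\R\to[0,1]$
be smooth, equal to $1$ on $]-\infty,-2]$ and to $0$ on $[-1,+\infty[$. For $0<\delta<1$ put
$\chi_\delta(y)=\chi(\delta\log\|y\|)$ and $\chi_\delta(0)=1$. Given $m>0$ and a symmetric matrix
$W$, define on $\R\times\R^2$
\[
F_{m,W}(r,y)=\frac m2\big(r^2+\|y\|^2\big)+\frac12\chi_\delta(y)\inner{O(r)(W-mI)O(r)^{\top}y}y .
\]
We have $\|y\|\,\|\nabla\chi_\delta\|+\|y\|^2\|\nabla^2\chi_\delta\|\le C\delta$, and $\chi_\delta$
vanishes for $\|y\|\ge e^{-1/\delta}$. So the difference between $\nabla^2F_{m,W}$ and the block
diagonal matrix
\[
\operatorname{diag}\big(m,\ (1-\chi_\delta)mI+\chi_\delta OWO^{\top}\big)
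\]
tends to zero uniformly as $\delta\to0$. It vanishes on the axis $y=0$. For small $\delta$, the
functions $\varphi=F_{1,M}$ and $\psi=F_{L/2,K}$ are therefore strongly convex with bounded
Hessians, and $\nabla^2\psi\le LI$.

c) The curve $x_1(t)=(\sigma(t),0)$, with $v_1=\nabla\varphi(x_1)$, is a solution, and
$c_0R_1=1+L/2$. In the variable $z=c_0x+\nabla\varphi(x)$, system \eqref{sys} is a smooth ordinary
differential equation whose vector field has Jacobian
$-(\nabla^2\varphi+\nabla^2\psi)(c_0I+\nabla^2\varphi)^{-1}$. By \eqref{lin}, $(0,p(t))$ solves its
linearization along the first solution. Take $z_2(0)=z_1(0)+(0,he_1)$. For small $h>0$,
differentiability of the flow gives $\|z_1(T)-z_2(T)\|\ge e^{\kappa'T}h$. To conclude, note that
$\|z_1-z_2\|\le\sqrt2\,\theta$, and that
$d_0\le\sqrt2\,(c_1/c_0)\,\theta(0)\le\sqrt2\,(c_1/c_0)\,h$ by \eqref{alg1}.
\end{proof}

\section{Regularization coefficients of unbounded variation}

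Call $\lambda\in\Lambda$ \emph{admissible} if $\Omega_\lambda(0)=0$.

\begin{theorem}\label{wp}
For $\lambda\in\Lambda$ the following are equivalent.
\begin{enumerate}
\item[i)] $\lambda$ is admissible.
\item[ii)] For all $H,A,B$ and all $v_0\in Ax_0$, problem \eqref{sys} has exactly one solution.
\item[iii)] Every planar system with coefficient $\lambda$ has at most one solution for each choice
of initial data.
\end{enumerate}
In that case, if coefficients $\eta_n$ tend to $\lambda$ in $L^1$ and initial data tend to
$(x_0,v_0)$, then any corresponding solutions converge uniformly to the solution of \eqref{sys}.
\end{theorem}

\begin{proof}
Assume i). By \eqref{props}, $\Omega_\lambda(\eps)\to0$ as $\eps\to0$.

\emph{Existence.} Take step functions $\lambda_n\in\Lambda$ tending to $\lambda$ in $L^1$, and
solutions $(x_n,v_n)$ with data $(x_0,v_0)$ given by Proposition \ref{exist}\,a). Estimate
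\eqref{mainest}, with $\eta_1=\lambda_n$ and $\eta_2=\lambda_m$, shows that they form a Cauchy
sequence for the uniform norm. The limit is a solution by Proposition \ref{exist}\,b).

\emph{Uniqueness} and the final assertion follow from \eqref{mainest} with $\eta_1=\lambda$.

Clearly ii) implies iii). If $\Omega_\lambda(0)>0$, then Theorem \ref{sharp}\,a) with $\eps=0$ gives
two distinct solutions of a planar system with the same data. So iii) implies i).
\end{proof}

By Corollary \ref{bv}, coefficients of bounded variation are admissible. In view of Theorems
\ref{main} and \ref{sharp}, the next result shows that they are exactly the coefficients for which
a Lipschitz estimate holds uniformly over the potentials. It also shows that they form only a small
part of the admissible class.

\begin{proposition}\label{generic}
\leavevmode
\begin{enumerate}
\item[a)] $\Omega_\lambda(\eps)=O(\eps)$ as $\eps\to0$ if and only if $\lambda$ is equal almost
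everywhere to a function of bounded variation.
\item[b)] The admissible coefficients form a dense $G_\delta$ subset of $\Lambda$ for the $L^1$
distance, whereas those of bounded variation form a meagre set. The same holds in
$\Lambda\cap C([0,T])$ for the uniform distance.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Sufficiency is Corollary \ref{bv}. Conversely, suppose that $\Omega_\lambda(1/n)<C/n$ for large
$n$. Then there are $\gamma_n\in\Gamma$ with $E_{\gamma_n}(0)\le C$ and
$\|\lambda-\gamma_n\|_{L^1}\le C/n$. The total variation of $\log\gamma_n$ is at most
$2\log C+\log(c_1/c_0)$. By Helly's theorem, a subsequence of $(\gamma_n)$ converges pointwise to a
function of bounded variation, which equals $\lambda$ almost everywhere.

b) In both complete metric spaces, $\lambda\mapsto\Omega_\lambda(0)$ is an infimum of continuous
functions, and it vanishes on the dense set $\Gamma$. So the sets $\{\Omega_\lambda(0)<1/n\}$ are
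open, and their intersection is dense. The set of coefficients having a representative of total
variation at most $n$ is closed, by Helly's theorem. Its interior is empty, because small rapid
oscillations make the variation arbitrarily large.
\end{proof}

We now determine which moduli of continuity ensure well-posedness. Let
$\omega:[0,+\infty[\,\to[0,+\infty[$ be continuous, concave and nondecreasing, and vanish only at
$0$. We say that $\lambda$ has modulus $\omega$ if $|\lambda(t)-\lambda(s)|\le\omega(|t-s|)$ for all
$s,t$.

\begin{theorem}\label{osgood}
Every $\lambda\in\Lambda$ with modulus $\omega$ is admissible if and only if
\begin{equation}\label{osg}
\int_0^1\frac{dr}{\omega(r)}=+\infty .
\end{equation}
In that case $\Omega_\lambda(\eps)\le(1+c_0)h_\eps$ for small $\eps>0$, where $h_\eps$ is defined by
$\int_\eps^{h_\eps}dr/\omega(r)=2T/c_0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $h$ solve $\dot h=2\omega(h)/c_0$ with $h(0)=\eps$, so that $h(T)=h_\eps$.
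By \eqref{osg}, $h_\eps\to0$ as $\eps\to0$. Hence $0\le\dot h\le1$ on $[0,T]$ for small $\eps$.
Extend $\lambda$ by $\lambda(0)$ to negative times, and put
\[
\gamma(t)=\frac1{h(t)}\int_{t-h(t)}^t\lambda(s)\,ds .
\]
Then $\gamma\in\Gamma$, $|\lambda-\gamma|\le\omega(h)=c_0\dot h/2$, and
\[
h\dot\gamma=(1-\dot h)\big(\lambda(t)-\lambda(t-h)\big)+\dot h\big(\lambda(t)-\gamma(t)\big)\le\omega(h).
\]
Thus $\dot\gamma_+/\gamma\le\dot h/(2h)$, and $E_\gamma(t)\le\sqrt{h_\eps/h(t)}$. It follows that
\[
\Omega_\lambda(\eps)\le\sqrt{\eps h_\eps}+\frac{c_0}2\int_0^T\dot h\sqrt{h_\eps/h}\,dt\le(1+c_0)h_\eps .
\]
Letting $\eps\to0$ shows that $\lambda$ is admissible.

\emph{Necessity.} Suppose that the integral in \eqref{osg} is finite. Choose $r_0>0$ so small that
\[
\omega(r_0)\le\min\{c_0,c_1-c_0\},\qquad16c_0\int_0^{r_0}\frac{dr}{\omega(r)}\le T .
\]
Define $r_n>0$ for $n\ge1$ by
\[
r_{n-1}=r_n+\frac2{c_0}\int_0^{r_n/2}\omega(r)\,dr .
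\]
The right side is an increasing homeomorphism of $[0,+\infty[$ in the variable $r_n$, with $0$ as
its only fixed point. So $(r_n)$ is well defined and decreases to $0$. By concavity,
$\omega(r)\ge r\omega(r_n)/r_n$ on $[0,r_n]$. Together with $\omega(r_0)\le c_0$ this gives
\[
\frac{r_n\omega(r_n)}{4c_0}\le r_{n-1}-r_n\le r_n .
\]
Hence $\omega\le2\omega(r_n)$ on $[r_n,r_{n-1}]$, and
$r_n\le8c_0\int_{r_n}^{r_{n-1}}dr/\omega(r)$. The times $t_n=2\sum_{j>n}r_j$ therefore decrease to
$0$, and $t_0\le T$. Put
\[
F=\R\setminus\bigcup_{n\ge1}\,]t_n+r_n,t_{n-1}[\,,\qquad
\lambda(t)=c_0+\omega\big(\operatorname{dist}(t,F)\big).
\]
Then $\lambda\in\Lambda$, and $\lambda$ has modulus $\omega$ because $\omega$ is subadditive and
nondecreasing.

We define a path with $\dot\zeta=-\lambda\dot\xi$. On $[t_n,t_n+r_n]$, start from $(0,c_0r_n)$ with
$\dot\xi=1$; the path arrives at $(r_n,0)$. On $[t_n+r_n,t_{n-1}]$, take $\dot\xi=-1$; the path
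arrives at
\[
\Big(0,\ c_0r_n+2\int_0^{r_n/2}\omega(r)\,dr\Big)=(0,c_0r_{n-1}).
\]
These pieces fit together and stay in the quadrant. Extend the path by $(0,0)$ at time $0$, and keep
it constant after $t_0$. It belongs to $\mathcal S_\lambda(0)$, so Lemma \ref{dual} gives
$\Omega_\lambda(0)\ge c_0r_0>0$.
\end{proof}

\begin{remark}
If $\omega(r)=Cr\log(1/r)$ near $0$, then $h_\eps=\eps^{\exp(-2CT/c_0)}$ for small $\eps$. So
log-Lipschitz coefficients give a well-posed problem with H\"older stability. If instead
$\omega(r)=r\log^2(1/r)$ near $0$, we obtain a coefficient which is H\"older continuous of every
order less than $1$, and for which uniqueness fails in a planar system.
\end{remark}

The criterion can also be evaluated for discontinuous coefficients, where it may depend on the size
of the jumps.

\begin{example}
Let $T=1$. For $n\ge0$ let $\lambda=c_0$ on $]4^{-n-1},\frac124^{-n}]$ and $\lambda=c_1$ on
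$]\frac124^{-n},4^{-n}]$. This function has infinite variation and no limit at $0$. We claim that it
is admissible if and only if $q=c_1/c_0<4$.

Replacing $\lambda$ by $c_1$ on $[0,4^{-n}]$ gives a step function with $n$ upward jumps. By
\eqref{shift} and Corollary \ref{bv}, $\Omega_\lambda(\eps)\le q^n(\eps+c_14^{-n})$. If $q<4$,
choosing $4^{-n}$ comparable to $\eps$ yields $\Omega_\lambda(\eps)=O(\eps^{1-\log_4q})$.

If $q\ge4$, consider the piecewise affine path which is at $(0,c_0q^{-n})$ at time $4^{-n}$ and at
$(q^{-n-1},0)$ at time $\frac124^{-n}$. It satisfies $\lambda\dot\xi+\dot\zeta=0$, and
$|\dot\xi|\le(4/q)^{n+1}\le1$ on $[4^{-n-1},4^{-n}]$. So it belongs to $\mathcal S_\lambda(0)$, and
$\Omega_\lambda(0)\ge c_0$.
\end{example}

\section{Perspective}

The following questions are not settled here.
\begin{enumerate}
\item For a non-admissible coefficient, solutions still exist in finite dimension, by Proposition
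\ref{exist}. Can existence fail in infinite dimension?
\item The examples of Theorem \ref{sharp} are planar. Which coefficients give uniqueness for all
potentials on the real line?
\item When $L>4c_0$, or when $\lambda(t)\to0$ as $t\to+\infty$, which additional assumptions on the
potentials give a modulus of stability on the whole half-line?
\end{enumerate}

\end{document}
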